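# A Nearly Linear Online Complexity Bound for High-Contrast Diffusion on Regular Meshes with the Layered Least Squares Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weighted least squares (WLS) problem behind the equation $-\mathrm{div}(w\sigma\nabla u)=f$ with zero boundary values. The domain consists of $N$ simplices of a shape-regular, quasi-uniform mesh in $\mathbb R^d$, $d\ge2$. The tensor $\sigma$ is fixed, measurable, bounded and uniformly elliptic, and $f\in L^2$. The weight $w$ takes an arbitrary value $w_i\ge1$ on each of $p$ materials, which are unions of simplices. The contrast is unlimited, and the materials may meet as in a checkerboard.

We show that one space of dimension $O(N\log^{d+2q-2}(N/\varepsilon))$ approximates the solutions for all weights within $\varepsilon\|f\|$ in the energy norm, where $q$ is the largest number of materials meeting at a point. The known contrast-independent bound has the exponent $2p-2$ and excludes checkerboards. We then give a randomized algorithm that reaches this accuracy, for any given weights, in $N\log^{O(1)}(N/\varepsilon)$ expected operations of exact real arithmetic. It uses a weight-independent preprocessing in which local problems are solved exactly, and the cost of that stage is not counted. The constants depend only on $d$, the shape regularity and the ellipticity. The analysis rests on a bound for the distance between the WLS solution and a layered least squares (LLS) solution that needs neither a gap between the weights nor a finite condition number $\bar\chi$.

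## 1 Introduction

Let a polyhedral domain $\Omega\subset\mathbb R^d$, $d\ge 2$, be divided into materials $\Omega_1,\dots,\Omega_p$. We are concerned with the problem

$$\min_u\ \sum_{i=1}^p w_i\int_{\Omega_i}\sigma\nabla u\cdot\nabla u-2\int_\Omega fu, \tag{1}$$

where $u$ ranges over the $H^1$ functions vanishing outside $\Omega$. The tensor $\sigma(x)$ is fixed and the positive weights $w_i$ vary. A common factor in the weights only rescales the solution, so we take $w_i\ge1$.

Put $Au=\sigma^{1/2}\nabla u$, let $A_iu$ be its restriction to $\Omega_i$, and choose a field $b$ with $\int b\cdot Av=\int fv$ for all $v$. Up to an additive constant, (1) is the weighted least squares (WLS) problem

$$\min_u\ \sum_{i=1}^p (w_i-1)\|A_iu\|^2+\|Au-b\|^2. \tag{2}$$

Its solution is written $u_{WLS}$. When some weights exceed a large threshold $M$, it is natural to give their terms absolute priority.

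**The Layered Least Squares Method with Threshold $M$**

(1) Minimize the terms of (2) with $w_i>M$. This forces $\nabla u=0$ on those materials.

(2) Among all such functions, minimize the sum of the remaining terms.

The result is the layered least squares (LLS) solution $u_{LLS}$.

LLS originates in the interior-point method of Vavasis and Ye [17]. For a matrix $A$, Kitahara and Tsuchiya [12] bounded the distance between the WLS and LLS solutions in terms of the condition numbers $\chi_A,\bar\chi_A$ and the gap between consecutive layers of weights. One of their motivations was magnetic shielding [14], where the weight is the permeability and the permeability of iron tends to infinity. Problem (1) is the scalar potential form of such a model. Vavasis [16] had earlier applied weight-independent bounds to its finite element discretization.

The matrix theory does not carry over to (1) itself. The weights need not have a gap, and the analogue of $\bar\chi_A$ can be infinite when two pieces of one material touch at a corner (Remark 2.1). Yet a designer who varies the materials needs answers to two questions. How large must a model be to serve for all weights, and how fast can it be solved once the weights are given?

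The first question has been studied in reduced modeling. For bounded contrast, Bachmayr and Cohen [4] obtained spaces of dimension $O(\log^{p-1}(1/\varepsilon))$, and $O(\log(1/\varepsilon))$ for four squares. Cohen, Dahmen, Dolbeault and Somacal [10] allowed unlimited contrast and obtained the dimension $O(\log^{2p-2}(1/\varepsilon))$ under a geometric hypothesis that excludes checkerboards. They point out the curse of dimensionality in $p$ and leave general partitions open.

Exponentially convergent local spaces for rough coefficients are known [3, 6, 7, 13], but they are built for one coefficient at a time. Localized reduced models for parametric coefficients appear in [1, 2], and we know of no bound for them that is uniform in the contrast. As to the second question, Boman, Hendrickson and Vavasis [8] solve finite element systems in time nearly linear in their size. This leaves open how large a system is needed for a given accuracy.

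We answer both questions when $\Omega$ consists of $N$ simplices of a shape-regular, quasi-uniform mesh, the materials are unions of simplices, and $f\in L^2$ (Assumption 2.1). Let $q$ be the largest number of materials meeting at a point, and let $L=\log(N/\varepsilon)$. Errors are measured in the energy norm of (1).

1. We prove that the squared distance between $u_{WLS}$ and $u_{LLS}$ is $O(N^3M^{-\gamma}\|f\|^2)$ for a constant $\gamma>0$, whatever the weights are (Theorem 3.1).

2. We construct a space of dimension $O(NL^{d+2q-2})$ in which the Galerkin error is at most $\varepsilon\|f\|$ for all weights (Theorem 4.1).

3. We give a randomized algorithm that attains this error in $O(NL^\kappa)$ expected operations of exact real arithmetic, where $\kappa$ depends only on $d$ and $q$ (Theorem 5.1). The count excludes a weight-independent preprocessing, which consists of exact solutions of local problems and of local integrals.

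The constants depend only on $d$, the shape regularity and the ellipticity of $\sigma$. No smoothness of $\sigma$ is used. For a medium of $p$ voxels with independent weights we have $N=d!\,p$ and $q\le2^d$, so both the dimension and the online cost are $p\log^{O(1)}(p/\varepsilon)$. For $f=1$ the same bounds hold for the relative error, and then the dimension must be at least $3p/4$ (Corollary 5.1).

The second result settles the open problem of [10] for polyhedral partitions and loads in $L^2$. It says nothing about arbitrary measurable partitions or about the loads in $H^{-1}$ admitted there. Our logarithmic exponents are large, and for very few materials the exponent of [10] is smaller.

Section 2 describes the mesh and the clusters formed by heavily weighted simplices. Section 3 compares WLS with LLS. Section 4 constructs the approximation space, and Section 5 develops the algorithm by a reduction to a resistor network.

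## 2 The mesh and the layered least squares solution

### 2.1 Assumptions and Notation

**Assumption 2.1**

1. *$\mathbb R^d$, $d\ge2$, is triangulated face to face by closed simplices, each of diameter at most $1$ and containing a ball of radius $\rho$. A set $\mathcal T$ of $N$ simplices is given, and $\Omega$ is the interior of their union. The other simplices are called exterior.*

2. *$\mathcal T$ is partitioned into $p$ nonempty groups, and $\Omega_i$ is the interior of the union of the $i$-th group. No point lies in the closures of more than $q$ of the $\Omega_i$.*

3. *$\sigma$ is a measurable symmetric matrix field on $\Omega$ with $I\preceq\sigma\preceq\Lambda I$.*

4. *A function $f_0\in L^2(\Omega)$ is fixed. A load $f$ is admissible if on each $T\in\mathcal T$ it is a constant multiple of $f_0$.*

The last item covers any single load, and it covers all piecewise constant loads at once. Every partition of a bounded polyhedron into finitely many polyhedra satisfies the assumption for some $N$ and $\rho$. Bi-Lipschitz images of such partitions reduce to this case, because a change of variables only alters $\sigma$ and $f_0$.

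The letter $C$ denotes positive constants depending only on $d,\rho,\Lambda$. Each simplex meets at most $C$ others, so we may take $q\le C$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, $\|\cdot\|_E$ for the norm of $L^2(E)$, and $\bar v_E$ for the mean of $v$ over $E$.

Let $\mathcal N$ be the set of vertices of $\mathcal T$. For a vertex $z$, let $\varphi_z$ be its piecewise linear hat function and let $\omega_z=\{\varphi_z>0\}$ be its star. We have $|\nabla\varphi_z|\le C$.

We use four classical facts, where $v\in H^1$.

- If $E$ is convex, then $\|v-\bar v_E\|_E\le \pi^{-1}\mathrm{diam}(E)\|\nabla v\|_E$ (Poincaré; see [5]).
- If $v\in H^1(\mathbb R^d)$ vanishes outside a set of measure $m$, then $\|v\|\le Cm^{1/d}\|\nabla v\|$ (Friedrichs).
- If $P$ is an affine subspace of codimension at least $3$, then $\|v/\mathrm{dist}(\cdot,P)\|\le 2\|\nabla v\|$ on $\mathbb R^d$ (Hardy).
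- Each simplex has an extension operator $E_T:H^1(T)\to H^1(\mathbb R^d)$ of norm at most $C$.

Let $X=\{v\in H^1(\mathbb R^d):v=0\text{ a.e. outside }\Omega\}$. This is $H^1_0(\Omega)$ when $\Omega$ is Lipschitz. For $w\in[1,\infty)^p$, let $w_T$ be the weight of the material containing $T$, and define

$$a_w(u,v)=\sum_{T\in\mathcal T}w_T\int_T\sigma\nabla u\cdot\nabla v,\qquad \|v\|_w^2=a_w(v,v).$$

Then $u_{WLS}\in X$ is characterized by $a_w(u_{WLS},v)=(f,v)$ for all $v\in X$.

Given a threshold $M\ge1$, we call a simplex *rigid* if it is exterior or has weight greater than $M$, and *free* otherwise. Let $S$ be the set of rigid simplices, and put

$$X_S=\{v\in X:\nabla v=0\text{ on }S\},\qquad X_S^0=\{v\in X:v=0\text{ on }S\}.$$

Then $u_{LLS}$ is the $a_w$-orthogonal projection of $u_{WLS}$ onto $X_S$. Since $|\Omega|\le N$, the Friedrichs inequality gives

$$\|v\|_{H^1}^2\le CN\|v\|_w^2\quad(v\in X),\qquad \|u_{LLS}\|_w^2\le\|u_{WLS}\|_w^2\le CN\|f\|^2. \tag{3}$$

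### 2.2 Clusters of Rigid Simplices

Two simplices are *adjacent* if they share a face of dimension at least $d-2$. In particular, a simplex is adjacent to itself. The next two lemmas show that adjacent simplices are coupled, whereas the others can be separated.

**Lemma 2.1** *If $T$ and $T'$ are adjacent and $v\in H^1(\mathbb R^d)$, then*

$$|\bar v_T-\bar v_{T'}|^2\le C\|\nabla v\|_{T\cup T'}\|\nabla v\|.$$

Proof. By density we may assume that $v$ is smooth. Take cylindrical coordinates $(y,r,\vartheta)$ about the affine hull of a common $(d-2)$-dimensional face $F$. Each of the two simplices contains the convex hull of $F$ and a ball of radius $\rho$. Hence there are a ball $B\subset F$ (a point if $d=2$), a number $r_0$ and arcs $I_1,I_2$, all of size at least $1/C$, such that

$$B\times(0,r_0)\times I_1\subset T,\qquad B\times(0,r_0)\times I_2\subset T'.$$

Let $m_i(t)$ be the mean of $v$ over $B\times\{r_0e^{-t}\}\times I_i$, and put $g=m_1-m_2$. Since $|dt|=dr/r$, the radial derivative of $v$ gives

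$$\int_0^\infty(\dot m_1^2+\dot m_2^2)\,dt\le C\|\nabla v\|_{T\cup T'}^2.$$

Integration along the full circles gives

$$\int_0^\infty g^2\,dt\le C\int_B\int_0^{r_0}\int_0^{2\pi}|\partial_\vartheta v|^2\,d\vartheta\,\frac{dr}{r}\,dy\le C\|\nabla v\|^2.$$

Thus $g\in H^1(0,\infty)$, and $g(0)^2\le2\|g\|\|\dot g\|\le C\|\nabla v\|\|\nabla v\|_{T\cup T'}$. Finally, by the Poincaré inequality,

$$|m_1(0)-\bar v_T|^2\le C\int_0^1\big((m_1-\bar v_T)^2+\dot m_1^2\big)dt\le C\|\nabla v\|_T^2,$$

and likewise for $m_2$ and $T'$. The triangle inequality completes the proof. □

**Lemma 2.2** *For every simplex $T$ there is a function $\theta_T:\mathbb R^d\to[0,1]$, equal to $1$ a.e. on $T$ and to $0$ a.e. on every simplex not adjacent to $T$, such that*

$$\|\theta_Tv\|_{H^1}\le C\|v\|_{H^1}\quad(v\in H^1(\mathbb R^d)),\qquad \|\theta_T\|_{H^1}\le C.$$

Proof. Let $\Gamma$ be the union of the simplices not adjacent to $T$, and let $Z$ be the union of the faces of $T$ of dimension at most $d-3$. Put $\delta(x)=\mathrm{dist}(x,T)+\mathrm{dist}(x,\Gamma)$. We claim that

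$$\min\{1,\mathrm{dist}(x,Z)\}\le C\delta(x), \tag{4}$$

where the distance to the empty set is infinite.

Choose points $y\in T$ and $y'\in\Gamma$ nearest to $x$, and a nonadjacent simplex $T'$ containing $y'$. Let $\phi$ be the sum of the hat functions of the vertices of $T$ that are not in $T'$. Then $\phi(y')=0$, so $\phi(y)\le C\delta(x)$. If $T\cap T'$ is empty, then $\phi(y)=1$. Otherwise $T\cap T'\subset Z$, and barycentric coordinates show that $\mathrm{dist}(y,T\cap T')\le\phi(y)$. In both cases (4) follows.

For $s>0$, the Lipschitz function $\theta^s=\mathrm{dist}(\cdot,\Gamma)/(\delta+s)$ satisfies $|\nabla\theta^s|\le3/\delta$. By (4) and the Hardy inequality for the affine hulls of the faces in $Z$, we get $\|\theta^sv\|_{H^1}\le C\|v\|_{H^1}$. Letting $s\to0$ proves the first bound for $\theta_T=\mathrm{dist}(\cdot,\Gamma)/\delta$. For the second, take for $v$ a cutoff function equal to $1$ on all simplices adjacent to $T$. □

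A *cluster* is a connected component of $S$ under adjacency. It is *grounded* if it contains an exterior simplex, and *floating* otherwise.

Let $\Xi$ be the space of families $\xi=(\xi_T)$, with one number for each simplex, that are constant on each cluster and zero on the grounded clusters. It has one coordinate for each free simplex and one for each floating cluster, hence at most $N$ coordinates. We write $|\xi|$ for the Euclidean norm in these coordinates. By Lemma 2.1, the means $\bar v=(\bar v_T)$ of any $v\in X_S$ belong to $\Xi$.

For $z\in\mathcal N$, let $\Theta_z\subset H^1(\omega_z)$ be spanned by the functions $\max_{T\in\mathcal F}\theta_T$, where $\mathcal F$ runs over the nonempty sets of simplices containing $z$. This space is independent of the weights and has dimension at most $C$. For $\xi\in\Xi$ put

$$\theta_z[\xi]=\sum_{\mathcal C}\xi_{\mathcal C}\max_{T\in\mathcal C,\ z\in T}\theta_T,$$

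where $\mathcal C$ runs over the clusters with a simplex at $z$, and $\xi_{\mathcal C}$ is the value of $\xi$ on $\mathcal C$. Simplices in different clusters are not adjacent. Therefore

$$\theta_z[\xi]\in\Theta_z,\qquad \theta_z[\xi]=\xi_T\ \text{ on every rigid }T\ni z,\qquad \|\theta_z[\xi]\|_{H^1(\omega_z)}\le C\max_{T\ni z}|\xi_T|. \tag{5}$$

**Remark 2.1** Let $d=2$, $\sigma=I$ and $p=2$, and let $\Omega_1$ consist of two triangles $T,T'\subset\Omega$ sharing only a vertex. Let $P_w$ be the projection of $L^2(\Omega)^2$ onto $\nabla X$ that is orthogonal in the weighted inner product. The analogue of $\bar\chi_A$ is at least $\sup_w\|P_w\|$, and this supremum is infinite.

Indeed, suppose it is finite. For $v\in X$, let $\nabla v_1$ be a weak limit point of $P_w(1_{\Omega_1}\nabla v)$ as $w_1\to\infty$ with $w_2=1$. Then $\nabla v_1=\nabla v$ on $\Omega_1$ and $\|\nabla v_1\|=O(\|\nabla v\|_{\Omega_1})$. Lemma 2.1, applied to $v-v_1$, gives $|\bar v_T-\bar v_{T'}|=O(\|\nabla v\|_{\Omega_1})$. Now let $r$ be the distance to the common vertex, and use an angular cutoff to choose $v=r^\alpha$ on $T$ and $v=0$ on $T'$. As $\alpha\to0$, the difference of the means tends to $1$ while $\|\nabla v\|_{\Omega_1}^2=O(\alpha)$. This is a contradiction.

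## 3 Proximity of the Weighted and Layered Least Squares Solutions

We first show that heavily weighted simplices carry little energy. The proof combines a truncated test function with a hole-filling argument in the spirit of Widman [18], in which the weight plays the role of the radius.

**Lemma 3.1** *There is $\gamma>0$, depending only on $d,\rho,\Lambda$, with the following property. For $u=u_{WLS}$ let $e_T=w_T\int_T\sigma\nabla u\cdot\nabla u$. Then*

$$\sum_{T\in\mathcal T:\ w_T>t}e_T\le CN^3t^{-\gamma}\|f\|^2\qquad(t\ge1).$$

Proof. Let $\|f\|=1$, and put

$$H(t)=\sum_{w_T>t}e_T,\qquad D(t)=\sum_{w_T\le t}\frac{w_T}{t}e_T.$$

Form the clusters for the threshold $t$, and consider a cluster $\mathcal C$ that meets $\mathcal T$. If it is grounded, put $m=0$. Otherwise let $m$ be the mean of $u$ over one of its simplices.

By (3) and Lemma 2.1, the means of $u$ over two adjacent rigid simplices differ by at most $CN^{1/2}t^{-1/4}$. Every $T\in\mathcal C\cap\mathcal T$ is joined to the chosen simplex, or to an exterior one, by at most $N$ such steps. Hence

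$$|\bar u_T-m|\le\eta:=CN^{3/2}t^{-1/4}.$$

For $T\in\mathcal C\cap\mathcal T$ put $\lambda_T=\theta_T|E_T(u-\bar u_T)|$, and let $\lambda$ be the sum of these functions. Lemma 2.2 and the Poincaré inequality give

$$\|\lambda_T\|_{H^1}\le C\|\nabla u\|_T\le C\sqrt{e_T/t}. \tag{6}$$

Moreover, $|u-m|\le\eta+\lambda$ on $\mathcal C$, and $\lambda=0$ on every other cluster.

Write $\mathrm{clip}(x,r)=\max\{-r,\min\{x,r\}\}$, and define

$$\zeta=\mathrm{clip}(u-m,\eta+\lambda)-\mathrm{clip}(-m,\eta).$$

Outside $\Omega$ we have $u=0$, and either $m=0$ or $\lambda=0$. So $\zeta$ vanishes there and belongs to $X$. Also $|\zeta|\le2\eta+\lambda$.

Almost everywhere, $\nabla\zeta$ equals $\nabla u$ or $\pm\nabla\lambda$, and on $\mathcal C$ it equals $\nabla u$. In particular $\sigma\nabla u\cdot\nabla\zeta\ge0$ on the other clusters. The equation $a_w(u,\zeta)=(f,\zeta)$ and (6) now yield

$$\sum_{T\in\mathcal C\cap\mathcal T}e_T\le 2\eta N^{1/2}+\sum_{T\in\mathcal C\cap\mathcal T}\Big(\|\lambda_T\|+C\sum_{T'}\sqrt{e_T}\sqrt{w_{T'}e_{T'}/t}\Big),$$

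where $T'$ runs over the free simplices adjacent to $T$. There are at most $N$ clusters that meet $\mathcal T$. Summing over them, we obtain $H\le CN^3t^{-1/4}+C\sqrt{HD}$, and therefore

$$H(t)+D(t)\le C_0N^3t^{-1/4}+C_0D(t) \tag{7}$$

for a constant $C_0$.

The function $\Psi=H+D=\sum_T\min\{1,w_T/t\}e_T$ is locally Lipschitz, and $D=-t\Psi'$ almost everywhere. Let $\gamma=\min\{1/8,1/C_0\}$. By (7),

$$(t^\gamma\Psi)'=\gamma t^{\gamma-1}(\Psi-D/\gamma)\le CN^3t^{-9/8}.$$

We integrate from $1$ and use $\Psi(1)=\|u\|_w^2\le CN$. This gives $H(t)\le\Psi(t)\le CN^3t^{-\gamma}$. □

**Theorem 3.1** *Under Assumption 2.1, for all $f\in L^2(\Omega)$, $w\in[1,\infty)^p$ and $M\ge1$,*

$$\|u_{WLS}-u_{LLS}\|_w^2\le CN^3M^{-\gamma}\|f\|^2. \tag{8}$$

Proof. For $s\ge1$, multiply all weights greater than $M$ by $s$. Let $u_s$ be the corresponding WLS solution, and put $\mathcal E(s)=(f,u_s)$. Differentiating the variational equation and applying Lemma 3.1 with $t=Ms$, we get

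$$-s\mathcal E'(s)=\sum_{w_T>M}sw_T\int_T\sigma\nabla u_s\cdot\nabla u_s\le CN^3(Ms)^{-\gamma}\|f\|^2.$$

As $s\to\infty$, the functions $u_s$ stay bounded in $X$, and their gradients tend to zero on $S$. They satisfy $a_w(u_s,v)=(f,v)$ for all $v\in X_S$. Hence $u_s$ converges weakly to $u_{LLS}$, and $\mathcal E(s)\to(f,u_{LLS})=\|u_{LLS}\|_w^2$.

By orthogonality, the left side of (8) equals $\mathcal E(1)-\lim_{s\to\infty}\mathcal E(s)$. Integration of the bound on $\mathcal E'$ proves (8). □

From now on we fix $0<\varepsilon\le1/2$ and put

$$L=\log(N/\varepsilon),\qquad M=(C_1N^3/\varepsilon^2)^{1/\gamma},\qquad k=\big\lceil2\log_2(C_2M^2N^2/\varepsilon)\big\rceil. \tag{9}$$

Here $C_1\ge1$ is chosen so that (8) gives

$$\|u_{WLS}-u_{LLS}\|_w\le\varepsilon\|f\|/2, \tag{10}$$

and $C_2\ge1$ is a sufficiently large constant depending only on $d,\rho,\Lambda$. Then $M\le2^k$ and $k\le CL$.

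## 4 Approximation spaces independent of the weights

By (10), it is enough to approximate $u_{LLS}$. We do so on the star of one vertex, and then join the local approximations. The free weights are at most $M$, so losses polynomial in $M$ and $N$ will be absorbed by the factor $2^{-k}$. On rigid simplices, whose weights are unbounded, we make the error exactly zero.

### 4.1 One vertex

The first lemma is the dyadic Neumann series argument of [4, 10], in the form we need.

**Lemma 4.1** *Let $b_1,\dots,b_m$ be bounded, symmetric, positive semidefinite forms on a Hilbert space $Y$, with coercive sum. Put $b_w=\sum w_ib_i$, and define $G(w):Y^*\to Y$ by $b_w(G(w)\ell,v)=\ell(v)$. For every finite-dimensional $F\subset Y^*$ there is $U\subset Y$ with $\dim U\le(3k^2)^{m-1}\dim F$ such that, in the norm of $b_w$,*

$$\mathrm{dist}(G(w)\ell,U)\le2^{-k}\|G(w)\ell\|\qquad(\ell\in F,\ w\in[1,2^k]^m).$$

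Proof. By homogeneity we may take $w_m=1$ and $2^{-k}\le w_i\le2^k$. Round each $w_i$ up to a power of two, $\hat w_i$. There are at most $(2k+1)^{m-1}$ vectors $\hat w$.

Since $b_{\hat w}/2\le b_w\le b_{\hat w}$, the operator $B=I-G(\hat w)G(w)^{-1}$ has spectrum in $[0,1/2]$. It is self-adjoint for $b_w$. Thus

$$\sum_{j<k}B^jG(\hat w)\ell=(I-B^k)G(w)\ell$$

has the required accuracy. For fixed $\hat w$, the left side is a polynomial of degree less than $k$ in $w_1,\dots,w_{m-1}$. It has at most $k^{m-1}$ coefficients, each linear in $\ell$. Let $U$ be the span of these coefficients over all $\hat w$ and all $\ell\in F$. □

Fix $z\in\mathcal N$. The *pattern* at $z$ is the set of rigid simplices containing $z$. There are at most $2^q$ patterns. For a fixed pattern, let

$$Y^+=\{v\in H^1(\omega_z):v=0\text{ on the rigid simplices}\},$$

and let $Y\subset Y^+$ consist of the functions whose extension by zero belongs to $H^1(\mathbb R^d)$. Thus $Y\subset X_S^0$. On $Y^+$ we use $a_w$ and $\|\cdot\|_w$ with integration over $\omega_z$ only. Then

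$$\|v\|_w\le CM^{1/2}\|v\|_{H^1(\omega_z)}\quad(v\in Y^+),\qquad \|v\|_{H^1}\le C\|v\|_w\quad(v\in Y). \tag{11}$$

Let $G(w):Y^*\to Y$ be the solution operator of $a_w$ on $Y$, and put $\tau=1/(2d+2)$.

The next lemma represents a homogeneous local solution by a small number of sources. It adapts the nested cutoff argument of [3, 7], with averaging inside each material as in [6] and thin layers as in [13]. What matters here is that the space of sources does not depend on the free weights.

**Lemma 4.2** *For each pattern there is $F\subset Y^*$ with $\dim F\le Ck^d$ such that the following holds for all free weights in $[1,M]$. If $g\in Y^+$ satisfies $a_w(g,v)=0$ for all $v\in Y$, then there are $\ell\in F$ and $g'\in Y$ with*

$$g=G(w)\ell+g'\ \text{ on }\{\varphi_z\ge\tau\},\qquad \|g'\|_w\le2^{-k}\|g\|_w,\qquad \|G(w)\ell\|_w\le CkM\|g\|_{H^1(\omega_z)}.$$

Proof. Put $t_j=j\tau/k$, and for $j=1,\dots,k$ let

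$$\chi_j=\min\{1,\max\{0,k(\varphi_z-t_{j-1})/\tau\}\}.$$

Then $|\nabla\chi_j|\le Ck$. Take a cubic grid of side $h=c_0/k$, where $0<c_0\le1$ is a constant chosen below. Let $\mathcal P_j$ consist of the intersections, of positive measure, of a grid cube, a free simplex at $z$, and the layer $\{t_{j-1}<\varphi_z<t_j\}$. These pieces are convex, and the weight has a constant value $w_P$ on each piece $P$. A cube meets at most $C$ layers, so there are at most $Ch^{-d}$ pieces in all. Let $F$ be spanned by the functionals

$$v\mapsto\int_P\sigma\nabla\chi_j\cdot\nabla v,\qquad v\mapsto\bar v_P\qquad(P\in\mathcal P_j,\ 1\le j\le k).$$

Starting from $g_0=g$, we construct $g_1,\dots,g_k\in Y$ such that

$$a_w(g_j,v)=0\quad\text{for all }v\in Y\text{ vanishing on }\{\varphi_z\le t_j\}. \tag{12}$$

This holds for $j=0$. Suppose it holds for $j-1$. For $v\in Y$ we have $a_w(g_{j-1},\chi_jv)=0$, so the product rule gives

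$$a_w(\chi_jg_{j-1},v)=\sum_{P\in\mathcal P_j}w_P\int_P\big(g_{j-1}\,\sigma\nabla\chi_j\cdot\nabla v-v\,\sigma\nabla\chi_j\cdot\nabla g_{j-1}\big).$$

In each integral, replace the undifferentiated factors $g_{j-1}$ and $v$ by their means over $P$. The resulting functional $\ell_j$ belongs to $F$. By the Poincaré inequality on the pieces,

$$|a_w(\chi_jg_{j-1},v)-\ell_j(v)|\le Ckh\sum_Pw_P\|\nabla g_{j-1}\|_P\|\nabla v\|_P\le\tfrac12\|g_{j-1}\|_w\|v\|_w,$$

provided $c_0$ is small enough. Hence $g_j=\chi_jg_{j-1}-G(w)\ell_j\in Y$ satisfies $\|g_j\|_w\le\frac12\|g_{j-1}\|_w$. If $v\in Y$ vanishes on $\{\varphi_z\le t_j\}$, then $\ell_j(v)=0$ and $a_w(\chi_jg_{j-1},v)=a_w(g_{j-1},v)=0$. This proves (12) for $j$.

Set $\ell=\sum_j\ell_j$ and $g'=g_k$. All $\chi_j$ equal $1$ on $\{\varphi_z\ge\tau\}$, so the first two assertions follow. By (11),

$$\|G(w)\ell_j\|_w\le\|\chi_jg_{j-1}\|_w+\|g_j\|_w\le CkM^{1/2}\|g_{j-1}\|_{H^1(\omega_z)}\le C2^{-j}kM\|g\|_{H^1(\omega_z)}.$$

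Summation over $j$ gives the third assertion. □

### 4.2 The whole domain

Define

$$\psi_z=\frac{(\varphi_z-\tau)_+}{\sum_{z'}(\varphi_{z'}-\tau)_+},$$

where the sum runs over all vertices of the triangulation. The denominator is at least $1-(d+1)\tau=1/2$. So $|\nabla\psi_z|\le C$, the function $\psi_z$ vanishes where $\varphi_z\le\tau$, and $\sum_{z\in\mathcal N}\psi_z=1$ on $\Omega$.

**Theorem 4.1** *Under Assumption 2.1, there is a space $V\subset X$, spanned by functions supported on single stars, with*

$$\dim V\le CNL^{d+2q-2}$$

*and the following property. For every $w\in[1,\infty)^p$ and every admissible $f$, some $v^*\in V\cap X_S$ satisfies*

$$\|u_{LLS}-v^*\|_w\le\varepsilon\|f\|/4. \tag{13}$$

*In particular, the minimizer of (1) over $V$ is within $\varepsilon\|f\|$ of $u_{WLS}$ in the norm $\|\cdot\|_w$.*

Proof. For a vertex $z\in\mathcal N$ and a pattern, let $F_0\subset Y^*$ be spanned by the functionals

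$$v\mapsto\int_Tf_0v,\qquad v\mapsto\int_T\sigma\nabla\theta\cdot\nabla v\qquad(T\ni z\text{ free},\ \theta\in\Theta_z).$$

Its dimension is at most $C$. Apply Lemma 4.1 to $Y$ and $F_0+F$, with $F$ from Lemma 4.2 and with one form for each free material at $z$. We obtain a space $U_z\subset Y$ of dimension at most $Ck^{d+2q-2}$. If no material at $z$ is free, we take $U_z=\{0\}$.

Let $Z_z$ be the sum of $\Theta_z$ and the spaces $U_z$ for all patterns. Define

$$V=\sum_{z\in\mathcal N}(\psi_zZ_z\cap X).$$

This space is independent of $w$ and has the stated dimension.

Now let $w$ be given, let $\|f\|=1$, and write $u=u_{LLS}$. By (3) and (5), the function $u-\theta_z[\bar u]$ belongs to $Y^+$ and has $H^1(\omega_z)$ norm at most $CN$. Since $Y\subset X_S$, the functional

$$\ell_0(v):=a_w(u-\theta_z[\bar u],v)=(f,v)-a_w(\theta_z[\bar u],v)\qquad(v\in Y)$$

belongs to $F_0$. The function $G(w)\ell_0$ is the projection of $u-\theta_z[\bar u]$ onto $Y$, so $\|G(w)\ell_0\|_w\le CM^{1/2}N$.

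The remainder $g=u-\theta_z[\bar u]-G(w)\ell_0$ satisfies the hypothesis of Lemma 4.2. By (11), both $\|g\|_w$ and $\|g\|_{H^1(\omega_z)}$ are at most $CM^{1/2}N$. Take $\ell$ and $g'$ from that lemma, and let $u_z\in U_z$ be the approximation of $G(w)(\ell_0+\ell)$ provided by Lemma 4.1. Then the function

$$r_z=G(w)(\ell_0+\ell)-u_z+g'\in Y$$

satisfies

$$u=\theta_z[\bar u]+u_z+r_z\ \text{ on }\{\varphi_z\ge\tau\},\qquad \|r_z\|_{H^1}\le C\|r_z\|_w\le Ck2^{-k}M^{3/2}N.$$

Put $v^*=\sum_z\psi_z(\theta_z[\bar u]+u_z)$. Each summand vanishes on the exterior simplices, so $v^*\in V$. The difference $u-v^*=\sum_z\psi_zr_z$ vanishes on $S$, so $v^*\in X_S$. Finally, (11) and $|\mathcal N|\le CN$ give

$$\|u-v^*\|_w\le Ck2^{-k}M^2N^2.$$

By (9), this is at most $\varepsilon/4$ when $C_2$ is large. The last assertion follows from (10), because the minimizer over $V$ is the best approximation of $u_{WLS}$ in $\|\cdot\|_w$. □

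## 5 Analysis of the online algorithm

A sparse model of nearly linear size need not be solvable in nearly linear time. We use a two-level subspace correction method [19] whose coarse problem is a resistor network. Network approximations [9], coarse spaces adapted to high contrast [11] and reductions to diagonally dominant systems [8] are all established ideas. Here we need a network whose quality is uniform in the weights, also at checkerboard corners, and which can be assembled from weight-independent data.

### 5.1 The resistor network

For $z\in\mathcal N$ and $\xi\in\Xi$, define

$$Q_z(v,\xi)=\sum_{T\ni z,\ T\text{ free}}w_T\|v-\xi_T\|_{H^1(T)}^2\qquad(v\in\theta_z[\xi]+Y^+).$$

Thus $v$ ranges over the functions in $H^1(\omega_z)$ that agree with $\xi$ on the rigid simplices.

**Lemma 5.1** *For each vertex and each pattern there is a space $U_z^+\subset Y^+$, independent of the free weights and of dimension at most $Ck^{2q-2}$, with the following property. Let $h_z[\xi]$ minimize $Q_z(\cdot,\xi)$ over $\theta_z[\xi]+U_z^+$, and define the symmetric matrix $K$ by*

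$$\xi^TK\xi=\sum_{z\in\mathcal N}Q_z(h_z[\xi],\xi)+N^{-1}|\xi|^2.$$

*Then:*

*(1) $K$ is positive definite and weakly diagonally dominant, and has at most $CN$ nonzero entries.*

*(2) $\bar v^TK\bar v\le C\|v\|_w^2$ for all $v\in X_S$.*

Proof. Let $Q_z^*(\xi)$ be the minimum of $Q_z(\cdot,\xi)$ over all of $\theta_z[\xi]+Y^+$. It is a quadratic form in $\xi$. For the moment, allow a common value $\xi_0$ on the grounded clusters as an additional coordinate.

Adding a constant to $v$ and to all coordinates does not change $Q_z$. So the matrix of $Q_z^*$ has zero row sums. Replacing $v$ and all coordinates by their absolute values does not increase $Q_z$. So $Q_z^*(e_i+e_j)\le Q_z^*(e_i-e_j)$ for distinct coordinate vectors, which means that the off-diagonal entries are nonpositive. The matrix is therefore a graph Laplacian. After we set $\xi_0=0$ again, the matrix $K^*$ of $\sum_zQ_z^*$ is weakly diagonally dominant with nonnegative diagonal.

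The exact minimizer has the form $\theta_z[\xi]+G^+(w)\ell$. Here $G^+(w)$ is the solution operator on $Y^+$ of the form $\sum_Tw_T(\cdot,\cdot)_{H^1(T)}$, and

$$\ell(v)=-\sum_Tw_T(\theta_z[\xi]-\xi_T,v)_{H^1(T)},$$

with both sums over the free simplices at $z$. The functional $\ell$ lies in a space of dimension at most $C$ that is independent of the free weights. Let $U_z^+$ be the space that Lemma 4.1 assigns to it, or $\{0\}$ if no simplex at $z$ is free.

In the norm of this form, the square of $G^+(w)\ell$ is at most $Q_z(\theta_z[\xi],\xi)\le CM|\xi|^2$, by (5). Orthogonality and Lemma 4.1 then give

$$0\le Q_z(h_z[\xi],\xi)-Q_z^*(\xi)\le C4^{-k}M|\xi|^2.$$

We sum over $z$ and use (9) with $C_2$ large. The result is

$$K=K^*+N^{-1}I+E,\qquad 0\preceq E\preceq N^{-2}I. \tag{14}$$

The absolute values in any row of $E$ sum to at most $N^{1/2}N^{-2}\le N^{-1}$, so $K$ is weakly diagonally dominant. It is clearly positive definite. Each vertex contributes a form in at most $C$ coordinates, which completes the proof of (1).

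For $v\in X_S$, the restriction of $v$ to $\omega_z$ agrees with $\bar v$ on the rigid simplices. Hence the Poincaré inequality gives

$$\bar v^TK^*\bar v\le\sum_zQ_z(v,\bar v)\le C\|v\|_w^2.$$

Also $|\bar v|^2\le C\|v\|^2\le CN\|v\|_w^2$ by (3). Now (2) follows from (14). □

Define the linear map $R\xi=\sum_{z\in\mathcal N}\varphi_zh_z[\xi]$.

**Lemma 5.2** *The following statements hold.*

*(1) $R\xi\in X_S$ and $\|R\xi\|_w^2\le C\xi^TK\xi$ for all $\xi\in\Xi$.*

*(2) For $v\in X_S$, the functions $v_z=\varphi_z(v-R\bar v)$ belong to $X_S^0$ and satisfy*

$$v=R\bar v+\sum_zv_z,\qquad \bar v^TK\bar v+\sum_z\|v_z\|_w^2\le C\|v\|_w^2.$$

Proof. On every rigid simplex $T$ we have $R\xi=\xi_T$, so $R\xi\in X_S$. On a free simplex we have $R\xi-\xi_T=\sum_{z\in T}\varphi_z(h_z[\xi]-\xi_T)$. Therefore

$$\sum_{T\text{ free}}w_T\|R\xi-\xi_T\|_{H^1(T)}^2\le C\xi^TK\xi, \tag{15}$$

which proves (1).

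For (2), observe that $v-R\bar v$ vanishes on $S$, and that on a free simplex

$$\|v-R\bar v\|_{H^1(T)}\le C\|\nabla v\|_T+\|R\bar v-\bar v_T\|_{H^1(T)}.$$

Only $d+1$ of the functions $v_z$ can be nonzero on $T$, and each has $H^1(T)$ norm at most $C\|v-R\bar v\|_{H^1(T)}$. We square, multiply by $w_T$ and sum. Then (15) and Lemma 5.1(2) give the bound. □

### 5.2 The algorithm

The decomposition in Lemma 5.2 multiplies by hat functions, and $V$ is not closed under this operation. We therefore let the space grow by one such factor in each iteration. The growth is only polynomial, because at most $d+1$ hat functions are nonzero on a simplex.

For each $z\in\mathcal N$, list the spanning functions of $\Theta_z$, together with bases of $U_z$ and $U_z^+$ for all patterns. A *generator of degree at most $j$* is a nonzero product $\pi\psi_zg$ or $\pi\varphi_zg$, where $g$ is on the list for $z$ and $\pi$ is a product of at most $j$ hat functions of vertices in $\mathcal N$. Let $W_j$ be the span of these generators. The spaces $W_j$ are independent of the weights, and

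$$V\subset W_0,\qquad R\,\Xi\subset W_0,\qquad W_j+\varphi_zW_j\subset W_{j+1}. \tag{16}$$

Let $J=\lceil C_3L\rceil$, where $C_3$ is a sufficiently large constant. The number of generators of $W_J$ that are nonzero on a given star is at most

$$n_0=CJ^{d+1}k^{d+2q-2}. \tag{17}$$

The *preprocessing* first computes the lists. By the proof of Lemma 4.1, this requires $NL^{O(1)}$ variational problems, each posed on one star. It then stores, simplex by simplex, the integrals

$$\int_T\sigma\nabla g\cdot\nabla g',\qquad\int_T\nabla g\cdot\nabla g',\qquad\int_Tgg',\qquad\int_Tg,\qquad\int_Tf_0g$$

for the listed functions and the generators of $W_J$ that are nonzero on $T$. On exterior simplices only $\int_Tgg'$ is needed. We assume that these quantities are exact.

For the network we use the following result.

**Proposition 5.1** (Spielman and Teng [15]) *There are an absolute constant $c$ and a randomized algorithm with the following property. Given a symmetric, positive definite, weakly diagonally dominant $n\times n$ matrix $K$ with $m$ nonzero entries and a vector $y$, it returns $\xi$ with*

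$$\|\xi-K^{-1}y\|_K\le\tfrac12\|K^{-1}y\|_K$$

*in expected time $O(m\log^c(n+1))$, where $\|\xi\|_K^2=\xi^TK\xi$.*

**The Layered Least Squares Method using the Network**

(1) Find the rigid simplices and the floating clusters for the threshold $M$. Assemble $K$ and $R$. Set $u_0=0$ and $j=0$.

(2) Let $r(v)=(f,v)-a_w(u_j,v)$. For each $z\in\mathcal N$, find $g_z\in\varphi_zW_j\cap X_S^0$ such that $a_w(g_z,v)=r(v)$ for all $v$ in this space.

(3) Define $y$ by $y^T\xi'=r(R\xi')$ for all $\xi'\in\Xi$. Compute $\xi$ from $K$ and $y$ by Proposition 5.1.

(4) Put $g=R\xi+\sum_zg_z$ and $u_{j+1}=u_j+r(g)g/\|g\|_w^2$, with $u_{j+1}=u_j$ if $g=0$.

(5) If $j+1=J$, output $u_J$. Otherwise replace $j$ by $j+1$ and go to (2).

Our main result concerns this method.

**Theorem 5.1** *Let Assumption 2.1 hold, let $0<\varepsilon\le1/2$, and suppose that the exact data of the preprocessing are available. For every $w\in[1,\infty)^p$ and every admissible $f$, given by its $N$ multipliers, the method returns the coefficients, with respect to the generators of $W_J$, of a function $u_J\in X$ such that*

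$$\|u_{WLS}-u_J\|_w\le\varepsilon\|f\|.$$

*In exact real arithmetic, the expected number of operations is at most $CN\log^\kappa(N/\varepsilon)$. Here $\kappa$ depends only on $d$ and $q$, and $C$ only on $d,\rho,\Lambda$.*

Proof. Let $\|f\|=1$. By (16) and induction, $u_j\in W_j\cap X_S$. Put $e_j=u_{LLS}-u_j$, so that $r(v)=a_w(e_j,v)$ for $v\in X_S$. In iteration $j$, let

$$\xi^*=K^{-1}y,\qquad \Delta^2=\|\xi^*\|_K^2+\sum_z\|g_z\|_w^2.$$

First we bound the progress from below. Proposition 5.1 gives $r(R\xi)=\xi^TK\xi^*\ge\frac12\|\xi^*\|_K^2$ and $\|\xi\|_K\le\frac32\|\xi^*\|_K$. Also $r(g_z)=\|g_z\|_w^2$. Hence $r(g)\ge\Delta^2/2$. By Lemma 5.2(1) and the bounded overlap of the stars, $\|g\|_w^2\le C\Delta^2$. Step (4) is an exact line search, so

$$\|e_{j+1}\|_w^2\le\|e_j\|_w^2-\Delta^2/C. \tag{18}$$

Next we bound $\Delta$ from below. Let $v\in W_j\cap X_S$, and decompose it as in Lemma 5.2(2). By (16), $v-R\bar v\in W_j$, so $v_z\in\varphi_zW_j\cap X_S^0$. The Cauchy–Schwarz inequality gives

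$$r(v)=\bar v^TK\xi^*+\sum_za_w(g_z,v_z)\le C\Delta\|v\|_w. \tag{19}$$

Take $v=v^*-u_j$, with $v^*$ from Theorem 4.1. Then $\|v-e_j\|_w\le\varepsilon/4$ by (13). If $\|e_j\|_w\ge\varepsilon/2$, it follows that

$$r(v)=a_w(e_j,v)\ge\tfrac12\|e_j\|_w^2,\qquad\|v\|_w\le\tfrac32\|e_j\|_w.$$

In this case (19) gives $\|e_j\|_w\le C\Delta$, and (18) gives $\|e_{j+1}\|_w^2\le(1-1/C)\|e_j\|_w^2$.

The errors never increase, and $\|e_0\|_w^2\le CN$ by (3). The contraction factor does not depend on $J$. Therefore $\|e_J\|_w\le\varepsilon/2$ when $C_3$ is large. Together with (10), this proves the error bound.

It remains to count operations. A graph search finds the floating clusters in $CN$ operations. Assembling $K$ and $R$ takes at most $C$ linear systems of order at most $n_0$ per vertex. In step (2), the space $\varphi_zW_j$ is spanned by at most $n_0$ generators. A combination of them vanishes on a rigid simplex exactly when its coefficient vector lies in the kernel of the stored matrix $(\int_Tgg')$. So Gaussian elimination finds $g_z$ in $Cn_0^3$ operations, even if the generators are linearly dependent.

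The residual, the vector $y$ and the line search are evaluated simplex by simplex in $CNn_0^2$ operations. By Lemma 5.1(1), Proposition 5.1 applies to $K$ with $n\le N$ and $m\le CN$. The expected total is at most

$$CJN\big(n_0^3+\log^c(N+1)\big).$$

By (17) and $J,k\le CL$, this has the stated form. □

The bounds extend to relative errors and to arbitrary positive weights under the nondegeneracy condition on the load used in [10]. Let $\|f\|_{H^{-1}(\Omega_i)}$ be the supremum of $(f,v)/\|\nabla v\|$ over nonzero $v\in H_0^1(\Omega_i)$.

**Corollary 5.1** *Let Assumption 2.1 hold, and let $f\ne0$ be an admissible load with $\|f\|_{H^{-1}(\Omega_i)}\ge\mu\|f\|$ for all $i$, where $0<\mu\le1$. For $f=1$ one may take $\mu=N^{-1/2}/C$.*

*(1) With $L$ replaced by $\log(N/(\mu\varepsilon))$, the dimension in Theorem 4.1 and the operation count in Theorem 5.1 suffice for relative error at most $\varepsilon$, both in $\|\cdot\|_w$ and in $\|\nabla\cdot\|$, for all $w\in(0,\infty)^p$.*

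*(2) Every space $V'\subset X$ that approximates $u_{WLS}$ with relative error at most $1/2$ in $\|\cdot\|_w$ for all $w$ has dimension at least $3p/4$.*

Proof. The value of $\mu$ for $f=1$ follows by testing with a bump function in an inscribed ball.

Relative errors do not change when the weights are scaled, so assume that the smallest weight is $w_i=1$. For $v\in H_0^1(\Omega_i)$ we have

$$(f,v)=a_w(u_{WLS},v)\le\Lambda\|\nabla u_{WLS}\|\|\nabla v\|.$$

Hence $\|u_{WLS}\|_w\ge\|\nabla u_{WLS}\|\ge\mu\|f\|/\Lambda$. We apply the two theorems with $\mu\varepsilon/\Lambda$ in place of $\varepsilon$. Since $\|\nabla v\|\le\|v\|_w$, this proves (1).

For (2), assume that $V'$ is finite-dimensional. Let $w_i=1$, and let all other weights equal $t\to\infty$. Theorem 3.1 with threshold $t/2$ shows that $\|u_{WLS}-u^{(i)}\|_w\to0$, where the LLS solution $u^{(i)}$ is independent of $t$. It is nonzero, and its gradient vanishes outside $\Omega_i$.

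Thus $u^{(1)},\dots,u^{(p)}$ are orthogonal for the inner product $a_{\mathbf 1}$ with all weights equal to one. We have $\|\cdot\|_{\mathbf 1}\le\|\cdot\|_w$ and $\|u^{(i)}\|_w=\|u^{(i)}\|_{\mathbf 1}$. So the hypothesis implies that $u^{(i)}$ is within $\frac12\|u^{(i)}\|_{\mathbf 1}$ of $V'$ in the norm $\|\cdot\|_{\mathbf 1}$. If $P$ is the $a_{\mathbf 1}$-orthogonal projection onto $V'$, then

$$\dim V'=\mathrm{tr}\,P\ge\sum_{i=1}^p\frac{\|Pu^{(i)}\|_{\mathbf 1}^2}{\|u^{(i)}\|_{\mathbf 1}^2}\ge\frac{3p}{4}.$$

□

## References

[1] A. Abdulle and P. Henning: A reduced basis localized orthogonal decomposition. *Journal of Computational Physics*, **295** (2015), 379–401.

[2] C. Alber, M. Bachmayr, R. Scheichl and H. Yang: Efficient localised model reduction for multiscale PDEs via Grassmannian interpolation. arXiv:2610.08657 (2026).

[3] I. Babuška and R. Lipton: Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Modeling and Simulation*, **9** (2011), 373–406.

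[4] M. Bachmayr and A. Cohen: Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Mathematics of Computation*, **86** (2017), 701–724.

[5] M. Bebendorf: A note on the Poincaré inequality for convex domains. *Zeitschrift für Analysis und ihre Anwendungen*, **22** (2003), 751–756.

[6] M. Bebendorf: Low-rank approximation of elliptic boundary value problems with high-contrast coefficients. *SIAM Journal on Mathematical Analysis*, **48** (2016), 932–949.

[7] M. Bebendorf and W. Hackbusch: Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numerische Mathematik*, **95** (2003), 1–28.

[8] E.G. Boman, B. Hendrickson and S. Vavasis: Solving elliptic finite element systems in near-linear time with support preconditioners. *SIAM Journal on Numerical Analysis*, **46** (2008), 3264–3284.

[9] L. Borcea and G.C. Papanicolaou: Network approximation for transport properties of high contrast materials. *SIAM Journal on Applied Mathematics*, **58** (1998), 501–539.

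[10] A. Cohen, W. Dahmen, M. Dolbeault and A. Somacal: Reduced order modeling for elliptic problems with high contrast diffusion coefficients. arXiv:2304.10971 (2023).

[11] J. Galvis and Y. Efendiev: Domain decomposition preconditioners for multiscale flows in high-contrast media. *Multiscale Modeling and Simulation*, **8** (2010), 1461–1483.

[12] T. Kitahara and T. Tsuchiya: An analysis of weighted least squares method and layered least squares method with the basis block lower triangular matrix form. Manuscript, May 2008.

[13] C. Ma: A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. arXiv:2311.08761 (2023).

[14] T. Sasakawa and T. Tsuchiya: Optimal magnetic shield design with second-order cone programming. *SIAM Journal on Scientific Computing*, **24** (2003), 1930–1950.

[15] D.A. Spielman and S.-H. Teng: Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, **35** (2014), 835–885.

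[16] S.A. Vavasis: Stable finite elements for problems with wild coefficients. *SIAM Journal on Numerical Analysis*, **33** (1996), 890–916.

[17] S.A. Vavasis and Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, **74** (1996), 79–120.

[18] K.-O. Widman: Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica*, **5** (1971), 299–308.

[19] J. Xu: Iterative methods by space decomposition and subspace correction. *SIAM Review*, **34** (1992), 581–613.
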